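\documentclass{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{An Exchange Proof of the Weighted K-Center Guarantee\\ for Data Subset Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A useful training subset should represent the whole dataset and favor the examples on which a model is unsure. Ramalingam, Awasthi and Kumar express these goals as the $k$-center radius plus a multiple of the total weight of the centers. Their main theorem is that a threshold algorithm approximates this objective within a factor of 3. We give a simpler proof for the same algorithm. It turns an optimal solution into the output by swapping one point at a time, and a single invariant yields both the radius bound and the weight bound. No clustering, matching or packing argument is needed. A five-point example shows that the constant 3 is exact for this algorithm, however the threshold is chosen.
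\end{abstract}

\section{Introduction}
Labels are expensive, so one often has to decide which $k$ points of a large dataset to annotate. Margin sampling~\cite{RS06} takes the points that a preliminary model finds most ambiguous, while $k$-center selection~\cite{SS18} asks that every point be close to a chosen one. Ramalingam, Awasthi and Kumar~\cite{RAK23} add the two objectives and give a 3-approximation algorithm for the sum. This guarantee, Theorem~1 of their paper, is our subject.

Their algorithm makes two kinds of moves. While some point is far from the selected set, it selects a light point near that one. Afterwards it spends the rest of the budget on the lightest points available. The original analysis matches the selections of the first kind to optimal clusters, and then compares the selections of the second kind with the optimal centers left over. The two parts interact, because a leftover center may already have been selected on behalf of another cluster.

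We avoid this bookkeeping by letting the comparison set change. It starts as the optimum and absorbs each point that the algorithm selects, giving up in return a point that is at least as heavy and is no longer needed. After $k$ selections it is the output itself.

This paper contains the following:
\begin{itemize}
\item A self-contained proof of the main theorem of~\cite{RAK23} by one short induction, valid for every way of breaking ties (Theorem~\ref{thm:main}).
\item An instance on the line showing that no choice of threshold improves the factor 3 (Lemma~\ref{lem:tight}).
\end{itemize}

\section{Previous Work}
{\bf Weighted $k$-Center.}
Hochbaum and Shmoys~\cite{HS86} gave a 3-approximation for minimizing the radius under a budget on the total weight of the centers. Their method packs disjoint balls, observes that the optimum has a center in each, and opens the lightest point of each ball. Chen, Li, Liang and Wang~\cite{CLLW16} carried the packing argument over to matroid constraints. Chakrabarty and Negahbani~\cite{CN19} stated it for general down-closed families, including a budget combined with a matroid, and it remains in use in recent work~\cite{Met26}. The algorithm we analyze, and the separate radius and weight bounds we prove for it, are from~\cite{RAK23}. Our one geometric step, a triangle inequality along three short edges, appears there and goes back to~\cite{HS86}.

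{\bf Exchange arguments.}
Keeping a greedy partial solution inside a good complete solution, which is repaired by a swap when necessary, is the textbook way to analyze minimum spanning tree algorithms~\cite[Section~23.1]{CLRS09}. We borrow this pattern. Our contribution is the invariant that makes it work here: the complete solution has to cover only those points that are still far from the partial one. We know of no earlier analysis of this algorithm along these lines.

\section{Preliminaries and notations}
Let $V$ be a finite set with a metric $d$ and weights $w\colon V\to[0,\infty)$. Distinct points may be at distance zero. Fix $\lambda\ge0$ and an integer $k$ with $1\le k\le|V|$. A \emph{$k$-set} is a subset of $V$ with exactly $k$ points. For $S\subseteq V$ write
\[
d(x,S)=\min_{s\in S}d(x,s),\qquad r(S)=\max_{x\in V}d(x,S),\qquad w(S)=\sum_{s\in S}w(s),
\]
with $d(x,\emptyset)=\infty$.

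\noindent
{\bf The weighted $k$-center problem.} The task is to find a $k$-set $S$ minimizing
\begin{equation}\label{eq:obj}
F(S)=r(S)+\lambda\, w(S).
\end{equation}
This is the setting of~\cite{RAK23}, where the weights are margin scores, and where the triangle inequality and the size $k$ of the optimum are assumed in the proof.

\noindent
{\bf Far points.} Given a threshold $\gamma\ge0$ and the set $S$ selected so far, a point $x$ is \emph{far} if $d(x,S)>3\gamma$. We write $B(c)=\{x\in V: d(x,c)\le\gamma\}$. If $c$ is far, then $B(c)$ contains no point of $S$.

\section{Weighted $k$-Center}
Algorithm~\ref{alg:main} is the algorithm of~\cite{RAK23} in our notation, with the original step numbers. Ties are broken arbitrarily. Each selection is a point outside $S$, so the output is a $k$-set.

\begin{algorithm}[ht]
1. \textbf{Input:} $(V,d,w)$, budget $k$, threshold $\gamma\ge0$.\\
2. Let $S$ consist of one lightest point of $V$.\\
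3. Repeat until $S$ has $k$ points:\\
\quad 4. If no point is far, add to $S$ a lightest point $v$ of $V\setminus S$.\\
\quad 5. Otherwise, take a lightest far point $c$, and add to $S$ a lightest point $v$ of $B(c)$.\\
6. Return $S$.
\caption{The weighted $k$-center algorithm of Ramalingam, Awasthi and Kumar.}\label{alg:main}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $S^*$ be any $k$-set and let $\gamma\ge r(S^*)$. Then Algorithm~\ref{alg:main} returns a $k$-set $S$ with
\[
r(S)\le3\gamma\qquad\text{and}\qquad w(S)\le w(S^*).
\]
In particular, if $S^*$ minimizes \eqref{eq:obj}, then the threshold $\gamma=r(S^*)$ gives $F(S)\le3F(S^*)$.
\end{theorem}

\begin{proof}
Start the run at $S=\emptyset$, where every point is far, and regard step~2 as step~5 with $c=v$. We maintain a $k$-set $H$ such that
\begin{equation}\label{eq:inv}
S\subseteq H,\qquad w(H)\le w(S^*),\qquad d(x,H)\le\gamma\ \text{ for every far point }x.
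\end{equation}
Initially $H=S^*$ works. Suppose that the algorithm is about to add $v$ to $S$. This creates no new far points, so if $v\in H$ we keep $H$. Otherwise we put $v$ into $H$ in place of a point $u\in H\setminus S$, chosen as follows.
\begin{itemize}
\item In step~4, take any $u\in H\setminus S$; there is one since $|S|<k$. Then $w(v)\le w(u)$ by the choice of $v$, and there are no far points to cover.
\item In step~5, the point $c$ is far, so \eqref{eq:inv} gives a point $u\in H\cap B(c)$, and $u\notin S$. Again $w(v)\le w(u)$ by the choice of $v$. No point that remains far needs $u$, because $d(x,u)\le\gamma$ implies
\[
d(x,v)\le d(x,u)+d(u,c)+d(c,v)\le3\gamma .
\]
\end{itemize}
Thus \eqref{eq:inv} is preserved. At the end $|S|=k$, so $S=H$ and $w(S)\le w(S^*)$. A far point would now satisfy $3\gamma<d(x,S)\le\gamma$, so there is none, and $r(S)\le3\gamma$. For $\gamma=r(S^*)$ we obtain $F(S)\le3r(S^*)+\lambda w(S^*)\le3F(S^*)$.
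\end{proof}

One might hope that another threshold gives a better constant. The next lemma, which is independent of the theorem, rules this out.

\begin{lemma}\label{lem:tight}
For every $\rho<3$ there is an instance with five points on a line on which, for every $\gamma\ge0$, the output of Algorithm~\ref{alg:main} costs more than $\rho$ times the optimum.
\end{lemma}

\begin{proof}
Let $k=2$, $\lambda=1$ and $0<\varepsilon<1/4$. Give the points $-2,-1,0,2,3$ the weights $\varepsilon,2\varepsilon,0,2\varepsilon,1$, in this order. Then $F(\{-1,2\})=1+4\varepsilon$. The algorithm first selects $0$. Its second selection is $-2$ by step~5 if $\gamma<2/3$, it is $3$ by step~5 if $2/3\le\gamma<1$, and it is $-2$ by step~4 if $\gamma\ge1$. Since $F(\{0,-2\})=3+\varepsilon$ and $F(\{0,3\})=3$, the ratio is at least $3/(1+4\varepsilon)$. This exceeds $\rho$ for small $\varepsilon$.
\end{proof}

\noindent
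{\bf Complexity.} If the distances $d(x,S)$ are updated after each selection, one run takes $O(k|V|)$ distance evaluations and comparisons. The radius of an optimal solution is one of the at most $|V|^2$ values $d(x,y)$. Trying them all and keeping the best output gives the factor 3 in polynomial time.

\section{Discussion}
We close by comparing the proof with the two existing lines of argument.

The proof in~\cite{RAK23} partitions $V$ into optimal clusters, tracks which clusters are covered, and matches the selections of steps~2 and~5 to distinct optimal centers. It then bounds the weight added in step~4 by the weight of the unmatched centers. As written, this last comparison can fail. Take the points $0,3,4,5$ on a line with weights $0,1,2,3$, and let $k=3$ and $\lambda=1$. The optimum is $\{0,3,4\}$, so $\gamma=1$. The algorithm selects $0$, then $v=3$ for $c=4$, and finally $4$ in step~4. The selection $3$ is matched to the center $4$ of the cluster containing $c$. Hence step~4 adds weight $2$, while the unmatched center weighs only $1$. The argument can be repaired by adjusting the matching. In our proof this situation is just the case $v\in H$, in which nothing is done.

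The packing argument of~\cite{HS86,CLLW16,CN19} can also be adapted to Algorithm~\ref{alg:main}. One shows that the balls $B(c)$ are pairwise disjoint, and counts optimal centers to rule out a far point when the budget runs out. One then picks an optimal center in each ball, taking care that no leftover center was selected in steps~2 and~5, and bounds the weights of the two phases separately. Invariant~\eqref{eq:inv} replaces all four steps. It never relates two selections to each other, and both bounds are read off from $S=H$.

The swaps also give a little more than was claimed. Each replaces a point by one that is no heavier, so for every $i$ the $i$-th smallest weight in $S$ is at most the $i$-th smallest weight in $S^*$. Moreover, the proof never uses that $c$ is lightest among the far points, so step~5 may take any far point.

\end{document}
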